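# A SHORT PROOF OF THE CONSERVATIVE POLICY ITERATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative policy iteration needs at most $8R^2/\delta^2$ calls to an $\varepsilon$-black box to find a policy whose largest policy advantage is below $\varepsilon+\delta$. Existing proofs control how an update changes the distribution of visited states, or expand the value function to second order. We prove the theorem, with the same update and the same constant, by writing down a lower bound on the new value function and checking it with a single Bellman backup.

## 1. Introduction

Exact policy iteration has a very short analysis, which goes back to Howard [9]. If one backup under the new policy lowers the old value function at no state, then the new policy is at least as good as the old one. An approximate greedy step may choose worse actions at some states, and this argument then appears to be lost.

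The manuscript [1], apparently an early version of the paper of Kakade and Langford [2], handles such steps by mixing a small amount of the proposed policy into the current one. Its main result, Theorem 5.4, bounds the number of proposals by $8R^2/\delta^2$. The proof writes the gain as an expectation along trajectories of the new policy, then compares those trajectories with the old ones. Later work carries out this comparison with matrix identities [3, 4, 5, 6].

We show that Howard's argument suffices, provided it is applied to a different vector. To the old value of each state, add a suitable multiple of the policy advantage *measured from that state*. This addition cancels the first-order part of the Bellman residual at every state, including those where the proposal is bad. What remains is so small that its worst-case bound already gives the theorem.

The paper is arranged as follows:

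- Section 2 fixes the notation.
- Section 3 describes the earlier proofs and the ideas we borrow.
- Section 4 proves the theorem from the definitions, using no outside result.
- Section 5 compares the proofs.
- The appendix recovers the sharper one-step bound of [1], which the main theorem does not need.

## 2. Preliminaries

Consider a finite Markov decision process with transition probabilities $p^a_{ss'}$, rewards $\mathcal R(s,a)\in[0,R]$ where $R>0$, discount $\gamma\in[0,1)$, and an arbitrary start distribution $\mu_e$. Policies are stationary and may be stochastic. Functions on states are column vectors and distributions are row vectors. Vector inequalities hold at every state, and a scalar added to a vector is added to every entry.

For a policy $\pi$, let $r_\pi(s)=\sum_a\pi(a|s)\mathcal R(s,a)$ and $P_\pi(s,s')=\sum_a\pi(a|s)p^a_{ss'}$. With the normalization of [1], its value function, performance and discounted state distribution are

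$$J_\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t\,r_\pi,\qquad \omega(\pi)=\mu_eJ_\pi,\qquad d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_eP_\pi^t .$$

The Bellman backup is $T_\pi v=(1-\gamma)r_\pi+\gamma P_\pi v$. Splitting off the first term of the series for $J_\pi$ gives $T_\pi J_\pi=J_\pi$.

The state-action value and the advantage are

$$Q_\pi(s,a)=(1-\gamma)\mathcal R(s,a)+\gamma\sum_{s'}p^a_{ss'}J_\pi(s'),\qquad A_\pi(s,a)=Q_\pi(s,a)-J_\pi(s).$$

(This is the $Q_\pi$ used in the proofs of [1], whose equation 2.3 is misprinted.) Each of $J_\pi$, $Q_\pi$ and $\omega$ takes values in $[0,R]$.

Given a current policy $\pi$ and a proposal $\pi'$, write $J=J_\pi$, $P=P_\pi$, $P'=P_{\pi'}$ and

$$g=T_{\pi'}J-J,\qquad\text{that is,}\qquad g(s)=\sum_a\pi'(a|s)A_\pi(s,a).$$

The *policy advantage* of $\pi'$ is $\Pi=\Pi_\pi(\pi')=d_\pi g$. Since $|g|\le R$, also $|\Pi|\le R$. We put $\Pi_{\rm opt}(\pi)=\max_{\pi'}\Pi_\pi(\pi')$.

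For a step size $\alpha\in[0,1]$, the updated policy and the rescaled step are

$$\pi_{\rm new}=(1-\alpha)\pi+\alpha\pi',\qquad x=\frac{\alpha}{1-\gamma}.$$

The subscript "new" marks objects belonging to $\pi_{\rm new}$. Because $r_\pi$ and $P_\pi$ are linear in $\pi$,

$$T_{\rm new}J=J+\alpha g,\qquad P_{\rm new}=P+\alpha(P'-P).\tag{2.1}$$

## 3. The Earlier Proofs

All the work in the theorem lies in bounding the gain from one update. Nothing in this section is used in our proof.

### 3.1. What do current proofs require?

The shortest earlier derivation we know is Achiam's [5, 6], which refines that of Pirotta et al. [3]. Even when specialized to mixtures, it has four steps:

1. Prove the performance difference identity, which gives $\omega(\pi_{\rm new})-\omega(\pi)=x\,d_{\rm new}g$.
2. Prove the resolvent identity $d_{\rm new}-d_\pi=\alpha\gamma\,d_\pi(P'-P)(I-\gamma P_{\rm new})^{-1}$.
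3. Bound the norms of its factors to get $\|d_{\rm new}-d_\pi\|_1\le2\gamma x$.
4. Use Hölder's inequality to replace $d_{\rm new}$ by $d_\pi$ in step 1.

The original proof [1, 2] also starts from step 1. It then conditions, at each time, on whether $\pi'$ has yet been used, and sums the resulting errors.

Schulman et al. [4, Appendix B] instead expand the resolvent to second order, identify the linear term with the policy advantage, and bound the remainder. Tang, Valko and Munos [7] give such expansions to all orders. Frank–Wolfe analyses such as [8] need the policy gradient formula and a smoothness bound, and the latter contains the second-order estimate.

### 3.2. What is borrowed here?

The algorithm, its step size and the counting of improvements come from [1, 2]. Lemma 4.2 is the classical comparison principle of dynamic programming [9, 10]. The vector to which we apply it is the first-order approximation of the new value function, familiar from [4, 7]. Correcting a test function so that a leading error cancels is known in analysis as the perturbed test function method [12].

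Two papers come particularly close. Achiam [5] allows an arbitrary function in place of $J$ and observes that the new value function would be the ideal choice, but his bound still passes through $\|d_{\rm new}-d_\pi\|_1$. Eshwar et al. [11] certify value estimates by Bellman inequalities, but analyze the mixture step through a performance difference lemma. Our contribution is the observation that the comparison principle, applied to the first-order approximation, is the entire one-step proof.

## 4. A Direct Proof

### 4.1. What does one update gain?

**Theorem 4.1.** *For all policies $\pi,\pi'$ and all $\alpha\in[0,1]$,*

$$\omega(\pi_{\rm new})-\omega(\pi)\ \ge\ x\Pi-2Rx^2 .$$

We need one elementary fact.

**Lemma 4.2.** *If a vector $v$ and a scalar $c$ satisfy $T_{\rm new}v\ge v-c$, then $J_{\rm new}\ge v-\frac{c}{1-\gamma}$.*

*Proof.* Let $m$ be the smallest entry of $J_{\rm new}-v$. Then

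$$J_{\rm new}-v\ \ge\ T_{\rm new}J_{\rm new}-T_{\rm new}v-c\ =\ \gamma P_{\rm new}(J_{\rm new}-v)-c\ \ge\ \gamma m-c .$$

Hence $m\ge\gamma m-c$. □

Howard's choice $v=J$ leaves the residual $\alpha g$, which may be negative to first order in $\alpha$. We add to $J$ the vector that absorbs this residual.

*Proof of Theorem 4.1.* Let $u=\alpha\sum_{t\ge0}\gamma^tP^tg$. Directly from this series,

$$u=\alpha g+\gamma Pu,\qquad |u|\le xR,\qquad \mu_eu=x\Pi.\tag{4.1}$$

By (2.1),

$$T_{\rm new}(J+u)\ =\ J+\underbrace{\alpha g+\gamma Pu}_{=\,u}+\alpha\gamma\,(P'u-Pu)\ \ge\ J+u-2\alpha xR,\tag{4.2}$$

since every entry of $P'u$ or $Pu$ is an average of entries of $u$. Lemma 4.2 gives $J_{\rm new}\ge J+u-2Rx^2$. Now average over $\mu_e$. □

**Corollary 4.3.** *If $\Pi\ge0$, the step $\alpha=\frac{(1-\gamma)\Pi}{4R}$ raises $\omega$ by at least $\frac{\Pi^2}{8R}$.*

*Proof.* Since $\Pi\le R$, we have $\alpha\in[0,\frac14]$. Substitute $x=\frac{\Pi}{4R}$ in Theorem 4.1. □

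### 4.2. How many calls are needed?

**Definition 4.4.** An *$\varepsilon$-black box*, given a policy $\pi$ and the distribution $\mu_e$, returns a policy $\pi'$ with $\Pi_\pi(\pi')\ge\Pi_{\rm opt}(\pi)-\varepsilon$.

Fix $\delta>0$ and let $N=\lfloor8R^2/\delta^2\rfloor$. Starting from any policy $\pi$, repeat the following at most $N$ times, and then output the current policy.

1. Call the black box to obtain $\pi'$, and let $\Pi=\Pi_\pi(\pi')$.
2. If $\Pi<\delta$, stop. Otherwise replace $\pi$ by $\pi_{\rm new}$, using the step of Corollary 4.3.

As in [1], the cost is the number of calls, and the policy advantage of each proposal is taken to be available. The algorithm never computes $u$.

**Theorem 4.5** (Theorem 5.4 of [1]). *The algorithm makes at most $8R^2/\delta^2$ calls to the $\varepsilon$-black box, and its output $\pi$ satisfies $\Pi_{\rm opt}(\pi)<\varepsilon+\delta$.*

*Proof.* There are at most $N$ calls by construction. Suppose the output has $\Pi_{\rm opt}(\pi)\ge\varepsilon+\delta$. Then any answer of the black box at $\pi$ has $\Pi\ge\delta$. So the algorithm did not stop in step 2: it made $N$ updates, and one more would be possible. By Corollary 4.3, these $N+1$ updates would raise $\omega$ by at least $(N+1)\frac{\delta^2}{8R}>R$. This is impossible, since $0\le\omega\le R$. □

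The bound counts every call, including one that triggers the stopping test.

## 5. Discussion

The four steps of section 3.1 have been replaced by the single backup (4.2) and the minimum argument that already proves exact policy improvement. The distribution $d_{\rm new}$ never appears, so there is no change of distribution to estimate. The proof uses no performance difference identity, coupling, matrix inverse or derivative. The policy advantage also needs no separate identification, because $\mu_eu=x\Pi$ is its definition multiplied by $x$.

The inequality itself is not new, and the term $\alpha\gamma(P'-P)u$ is also the source of the remainder in the resolvent proofs. Those proofs derive a formula for its total effect over time and then estimate that formula. Here it is bounded by a constant as soon as it appears. This forgoes the state-averaged penalties of [5, 6], which Theorem 4.5 does not require.

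## 6. Appendix: The Sharper One-Step Bound

Theorem 5.2 of [1] has a smaller penalty than Theorem 4.1, though [1] discards the difference before proving its main theorem. The same vector $u$ recovers it. In [1] the bound is proved with $b=\max_{s,a}|A_\pi(s,a)|$, which satisfies the hypothesis below.

**Theorem 6.1.** *If $|g|\le b$, then for all $\alpha\in[0,1]$,*

$$\omega(\pi_{\rm new})-\omega(\pi)\ \ge\ \frac{\alpha}{1-\gamma}\left(\Pi-\frac{2\alpha\gamma b}{1-\gamma(1-\alpha)}\right).$$

*Proof.* Let $z=J_{\rm new}-J$. Since $T_{\rm new}J\ge J-\alpha b$, Lemma 4.2 gives $z\ge-xb$. The series for $u$ gives $u\le xb$.

By (2.1) and $J_{\rm new}=T_{\rm new}J_{\rm new}$, we have $z=\alpha g+\gamma P_{\rm new}z$. Subtracting $u=\alpha g+\gamma Pu$ yields

$$z-u=\gamma(1-\alpha)P(z-u)+\alpha\gamma\,(P'z-Pu).$$

The smallest entry $m$ of $z-u$ therefore satisfies $m\ge\gamma(1-\alpha)m-2\alpha\gamma xb$. Hence

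$$z\ \ge\ u-\frac{2\alpha\gamma xb}{1-\gamma(1-\alpha)},$$

and averaging over $\mu_e$ completes the proof. □
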